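\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ctx}{C_{\mathrm{tx}}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mO}{\mathsf{O}}
\newcommand{\mY}{\mathsf{Y}}

\begin{document}

\title{One Extremal Pair: A Short Proof of the Transmit-or-Idle Threshold Structure for Two Gossiping Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter keeps two receivers fresh, in the age of information (AoI) sense, by either paying to update one of them or idling while they gossip. Ages saturate at a finite cap, links are symmetric, and gossip is more reliable than direct transmission. Hasan and Arafa showed that the average-cost optimal policy in this setting has an age-difference threshold structure with minimum age activation. We give a short, self-contained proof. Its only lemma says that every solution of the Bellman equation is nondecreasing in the \emph{sorted} ages, and is proved by taking one step from a worst violating pair of states. The lemma replaces the separate treatments of monotonicity and symmetry, and needs neither value iteration nor its convergence. We also account for the cap, near which the switch from transmitting to idling can fail to occur. For each activated minimum age, we prove that the switch does occur once the cap exceeds an explicit bound.
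\end{abstract}

\section{Introduction}

Monitoring and control systems need recent data, and the age of information (AoI) measures how recent the data at a receiver is \cite{AoISurvey}. When receivers can \emph{gossip}, that is, pass updates to each other, a transmitter can save cost by staying silent and letting the fresher receiver do the work. Gossip never brings in new data, however, so the transmitter must decide when to step in.

Freshness under gossip is analyzed in \cite{AoG}, and a threshold control policy for a gossip network is derived in \cite{VAoIPolicy}. The result that concerns us is due to Hasan and Arafa \cite[Theorem~1]{HA1}. They model two receivers with capped ages as an average-cost Markov decision process (MDP). For symmetric links and relatively reliable gossip, they show that an activation condition on the smaller age and a threshold on the age difference determine the optimal action. Their proof rests on monotonicity of the relative value function, on its symmetry, and on the optimality of serving the older receiver. The proofs of these three facts are omitted in \cite{HA1}. The same route is followed for version age in \cite{HA2} and, with $n$ receivers, in \cite{HA3}. The latter gives the most complete account we know of \cite[Lemmas~1--2, Propositions~3--5]{HA3}. It shows that transitions and costs preserve the componentwise order, runs one induction over the relative value iteration (RVI) for monotonicity and a second for symmetry, and then appeals to convergence of the iterates.

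We prove the theorem of \cite{HA1}, under the same assumptions, without that machinery. We name the actions by the rank of the receiver they serve and compare states by their sorted ages. Monotonicity and symmetry then become one inequality. If it failed, a suitably chosen worst pair of states would contradict the Bellman equation in one step. This argument (Lemma~\ref{lem:order}) involves no iterates, limits, or uniqueness theory, and the theorem follows by subtracting two action values. One clause needs a qualification: the calculation in \cite{HA1} leaves out the cap, and near the cap the threshold can be infinite. A separate corollary, which the proof of the theorem does not use, bounds the threshold whenever the cap is large enough.

The ingredients have precedents. The final subtraction is that of \cite[Proposition~2]{HA1}. Coupling channel outcomes is a standard way to show that serving the oldest user is optimal \cite{Kadota}, and sorted ages are compared in this way in \cite{Sun}. Coupling also gives monotone solutions of Poisson's equation for uncontrolled monotone chains \cite{GI}. Examining a pair of maximal violation is the classical maximum principle, in the spirit of doubling of variables \cite{CIL}. Our contribution is to combine these into a single step for this MDP.

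\section{System Model and MDP Formulation}

We use the model of \cite{HA1} with symmetric links. Ages saturate at an integer $A\ge2$, and we write $a^+=\min(a+1,A)$. The state is the pair of ages $s=(a_1,a_2)\in\{0,\dots,A\}^2$. States with a zero entry are never re-entered, so deleting some of them, as \cite{HA1} does, has no effect on the others.

In each slot the transmitter either serves one receiver, at cost $\Ctx\ge0$, or idles for free. A direct transmission succeeds with probability $p$ and resets the age of its target to $1$. During an idle slot, each of the two gossip links succeeds with probability $p_v$, and a receiver keeps the fresher of the data available to it. The age of data that is kept or gossiped goes from $a$ to $a^+$. Throughout,
\begin{equation}
0\le p<p_v\le 1. \label{eq:assume}
\end{equation}

We call the three actions \emph{idle} ($\mI$), \emph{serve the older receiver} ($\mO$), and \emph{serve the younger receiver} ($\mY$). At equal ages, receiver 2 counts as the older one. Let $x=(\min s)^+$ and $y=(\max s)^+$. The next state $s'$, with its entries sorted, is as follows:
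\begin{equation}
\begin{array}{c|c|c|c}
\text{action}&\text{success prob.}&\text{on success}&\text{on failure}\\ \hline
\mI & p_v & (x,x) & (x,y)\\
\mO & p & (1,x) & (x,y)\\
\mY & p & (1,y) & (x,y)
\end{array}
\label{eq:table}
\end{equation}
For $\mI$, success refers to the link from the younger receiver to the older one, since the opposite link changes nothing.

The cost of a slot is the sum of the next ages $a_1'+a_2'$, plus $\Ctx$ if the transmitter does not idle. The Bellman equation for the long-term average cost is
\begin{align}
\rho+U(s)&=\min_{u\in\{\mI,\mO,\mY\}}Q(s,u), \label{eq:bellman}\\
Q(s,u)&=\Ctx\mathbf 1_{\{u\ne\mI\}}+\mathbb E\big[a_1'+a_2'+U(s')\,\big|\,s,u\big].\notag
\end{align}
As in \cite{HA1}, an action is \emph{optimal} at $s$ if it attains this minimum.

The standard interpretation of \eqref{eq:bellman} applies. In a finite MDP where every stationary policy has a single recurrent class, the equation has a solution, $\rho$ is the least average cost, and any choice of minimizing actions achieves it \cite[Sec.~8.4]{Puterman}. The hypothesis holds here because $p<1$ and $A$ consecutive slots without a direct delivery lead from any state to $(A,A)$. From now on, $(\rho,U)$ is \emph{any} solution of \eqref{eq:bellman}.

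\section{Optimal Policy Visualization}
\label{sec:example}

A small instance, which can be checked by hand, shows what has to be proved. Take $A=4$, $p=1/2$, $p_v=1$, and $\Ctx=3$. Then \eqref{eq:bellman} holds with $\rho=43/6$ and the following values and optimal actions, where rows and columns are indexed by the ages $1,\dots,4$:
\[
U=\frac16\begin{bmatrix}
0&0&0&0\\ 0&19&21&21\\ 0&21&28&28\\ 0&21&28&28
\end{bmatrix},\qquad
\begin{bmatrix}
\mI&\mI&\mI&\mI\\ \mI&\mO&\mI&\mI\\ \mI&\mI&\mO&\mO\\ \mI&\mI&\mO&\mO
\end{bmatrix}.
\]
For example, $\big(6Q(s,\mI),6Q(s,\mO)\big)$ equals $(64,62)$ at $s=(2,2)$, equals $(64,65)$ at $s=(2,3)$, and equals $(76,71)$ at both $s=(3,3)$ and $s=(3,4)$.

Fix the smaller age $m$ and let the larger age grow. For $m=1$ the transmitter always idles. For $m=2$ it transmits on the diagonal and then switches to idling. For $m=3$ it transmits on the diagonal and reaches the cap without switching. A correct statement for the capped model must therefore allow an infinite threshold.

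\section{Structural Analysis of the Optimal Policy}

\subsection{One Property of the Relative Value Function}

For states $s$ and $t$, write $s\sqsubseteq t$ if $\min s\le\min t$ and $\max s\le\max t$.

\begin{lemma}[Sorted monotonicity]
\label{lem:order}
If $s\sqsubseteq t$, then $U(s)\le U(t)$.
\end{lemma}

\begin{proof}
Suppose that $M=\max\{U(s)-U(t):s\sqsubseteq t\}$ is positive. Among the pairs attaining $M$, choose one with $\min s$ largest. Then $\min s<A$, since otherwise $s=t=(A,A)$.

Take an action that is optimal at $t$, use it at both states, and let it succeed at both or fail at both. Every entry of \eqref{eq:table} is nondecreasing in $x$ and $y$, so the next states satisfy $s'\sqsubseteq t'$. In particular, the slot costs no more from $s$ than from $t$, and \eqref{eq:bellman} gives
\[
M=U(s)-U(t)\le \mathbb E\big[U(s')-U(t')\big].
\]
The difference $U(s')-U(t')$ never exceeds $M$. With probability at least $1-p>0$ there is no direct delivery. In that event $\min s'=\min s+1$, so the difference is less than $M$ by our choice of the pair. Hence $M<M$, a contradiction.
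\end{proof}

Since $(a,b)\sqsubseteq(b,a)\sqsubseteq(a,b)$, the lemma says that $U$ is symmetric as well as nondecreasing in each argument. The same is then true of
\[
W(a,b)=a+b+U(a,b).
\]

\subsection{Age-Difference Threshold Structure with Minimum Age Activation}

Let $\Delta(s)=Q(s,\mO)-Q(s,\mI)$. We can now prove the theorem of Hasan and Arafa, with ties and the cap made explicit.

\begin{theorem}[{cf.\ \cite[Theorem~1]{HA1}}]
\label{thm:main}
Assume \eqref{eq:assume}. Fix $0\le m\le A$, let $x=m^+$, and consider the states with ages $m$ and $m+d$, in either order, for $0\le d\le A-m$.
\begin{enumerate}
\item At $(m,m)$, transmitting is strictly better than idling if and only if
\begin{equation}
\Ctx<p\big(x-1+U(x,x)-U(x,1)\big). \label{eq:cond}
\end{equation}
For $m<A$, the right side is
\[
p\big(m+U(m{+}1,m{+}1)-U(m{+}1,1)\big).
\]
\item If \eqref{eq:cond} holds, let
\[
d_l(m)=\min\{d>0:\Delta(m,m+d)>0\},
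\]
with $\min\emptyset=\infty$. Serving the older receiver is optimal for $d<d_l(m)$, and idling is the only optimal action for $d\ge d_l(m)$. Moreover, $d_l(m)\le d$ for every $d$ such that
\begin{equation}
m+d<A\quad\text{and}\quad(p_v-p)\,d>-\Delta(m,m). \label{eq:room}
\end{equation}
\item If \eqref{eq:cond} fails, idling is optimal for every $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y=(m+d)^+$. By \eqref{eq:table} and the symmetry of $W$, for either order of the ages,
\begin{equation}
\begin{aligned}
Q(s,\mI)&=p_vW(x,x)+(1-p_v)W(x,y),\\
Q(s,\mO)&=\Ctx+pW(x,1)+(1-p)W(x,y),\\
Q(s,\mY)&=\Ctx+pW(y,1)+(1-p)W(x,y).
\end{aligned}
\label{eq:Q}
\end{equation}
As $y\ge x$, action $\mY$ is never better than $\mO$, so the sign of $\Delta$ determines the decision. Subtraction gives
\begin{equation}
\begin{aligned}
\Delta(s)={}&\Ctx-p\big[W(x,x)-W(x,1)\big]\\
&+(p_v-p)\big[W(x,y)-W(x,x)\big].
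\end{aligned}
\label{eq:delta}
\end{equation}
The second line vanishes at $d=0$. The first line is therefore $\Delta(m,m)$, and it is negative exactly when \eqref{eq:cond} holds. This proves part 1.

By Lemma~\ref{lem:order}, the second line is nondecreasing in $d$. If $\Delta(m,m)\ge0$, then $\Delta\ge0$ for all $d$, which is part 3. Otherwise $\Delta\le0$ before $d_l(m)$ and $\Delta>0$ from $d_l(m)$ on. Finally, the second line is at least $(p_v-p)(y-x)$, and $y-x=d$ when $m+d<A$. So \eqref{eq:room} implies $\Delta(m,m+d)>0$, which completes part 2.
\end{proof}

\begin{remark}
The statement in \cite{HA1} asserts a switch for every $m$ satisfying \eqref{eq:cond}. Its proof uses \eqref{eq:Q} with $y=m+d+1$, which is valid in the range $m+d<A$ appearing in \eqref{eq:room}. The convention $\min\emptyset=\infty$ cannot be avoided. For $m=A-1$ we have $x=y=A$, so $\Delta$ does not depend on $d$, and Section~\ref{sec:example} shows that it can be negative.
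\end{remark}

This finishes the proof of the main result. We close with two consequences. The first recovers the activation bound of \cite[Corollary~1]{HA1}.

\begin{corollary}
\label{cor:activation}
If $m<A$ and $pm\ge\Ctx$, then transmitting is optimal at $(m,m)$. If also $pm>\Ctx$, then \eqref{eq:cond} holds.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:order} gives $U(x,x)\ge U(x,1)$, and hence $\Delta(m,m)\le\Ctx-pm$.
\end{proof}

The quantity $\Delta(m,m)$ in \eqref{eq:room} depends on $A$. The second consequence removes this dependence, and so shows that an infinite threshold is only an effect of the cap.

\begin{corollary}
\label{cor:finite}
Suppose that \eqref{eq:cond} holds, which forces $p>0$, and let
\[
D(m)=\left\lfloor\frac{2m+3/p}{p_v-p}\right\rfloor+1.
\]
If $A>m+D(m)$, then $d_l(m)\le D(m)$.
\end{corollary}

\begin{proof}
By \eqref{eq:room}, it suffices to show $-\Delta(m,m)\le2m+3/p$.

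Let $L\ge0$ be the maximum of $W(a,b+1)-W(a,b)$ over $1\le a\le b<A$. At a maximizer $(a,b)$, one of $\mI$ and $\mO$ is optimal. Use the same action at $(a,b+1)$. In \eqref{eq:Q}, the success terms at these two states agree. The failure terms have weight at most $1-p$, and their values of $W$ differ by at most $L$. Thus $L\le1+(1-p)L$, that is, $L\le1/p$.

For $1\le z\le A$, put $g(z)=p[W(z,z)-W(1,z)]-\Ctx$, so that $-\Delta(m,m)=g(m^+)$. Costs are nonnegative, so $\rho\ge0$. Using action $\mO$ at $(z,z)$ in \eqref{eq:bellman} then gives
\begin{align*}
W(z,z)\le{}&2z+\Ctx+W(1,z^+)\\
&+(1-p)\big[W(z^+,z^+)-W(1,z^+)\big].
\end{align*}
Since $W(1,z^+)-W(1,z)\le1/p$, it follows that
\[
g(z)\le2pz+1+(1-p)\,g(z^+).
\]
Let $K=\max_z\{g(z)-2z\}$. At a maximizing $z$, this yields
\[
K+2z\le2pz+1+(1-p)(K+2z+2),
\]
so $K\le3/p-2$. Hence $g(m^+)\le2m+3/p$.
\end{proof}

\section{Conclusion}

For two receivers with capped ages, symmetric links, and gossip more reliable than direct transmission, the transmit-or-idle theorem of \cite{HA1} follows from one extremal argument and one subtraction. The proof applies directly to every solution of the Bellman equation. The lateral threshold can be infinite near the cap, and it obeys a bound independent of the cap and of the transmission cost once the cap is large enough. Asymmetric links and uncapped ages are not treated here: Lemma~\ref{lem:order} uses both the symmetry of the links and the finiteness of the state space.

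\begin{thebibliography}{11}

\bibitem{AoISurvey}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5):1183--1210, 2021.

\bibitem{AoG}
R.~D. Yates. The age of gossip in networks. In \emph{Proc. IEEE ISIT}, 2021.

\bibitem{VAoIPolicy}
E.~Delfani and N.~Pappas. Version age-optimal cached status updates in a gossiping network with energy harvesting sensor. \emph{IEEE Trans. Commun.}, 73(4):2344--2360, 2025.

\bibitem{HA1}
I.~Hasan and A.~Arafa. Transmit or idle: Efficient AoI optimal transmission policy for gossiping receivers. In \emph{Proc. IEEE ICC}, 2026. arXiv:2602.12264.

\bibitem{HA2}
I.~Hasan and A.~Arafa. Semantic freshness optimal sampling and transmission for gossiping receivers. arXiv:2608.31140, 2026.

\bibitem{HA3}
I.~Hasan and A.~Arafa. Optimal sampling and transmission policy for information freshness in gossip networks. arXiv:2611.10952, 2026.

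\bibitem{Kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. arXiv:1801.01803, 2018.

\bibitem{Sun}
Y.~Sun, E.~Uysal-Biyikoglu, and S.~Kompella. Age-optimal updates of multiple information flows. arXiv:1801.02394, 2018.

\bibitem{GI}
P.~W. Glynn and A.~Infanger. Solutions of Poisson's equation for stochastically monotone Markov chains. arXiv:2202.10578, 2022.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27(1):1--67, 1992.

\bibitem{Puterman}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\end{thebibliography}

\end{document}
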